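# The Exact Round Complexity of Games with Intermittent Strategy Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best accuracy that two players can reach in a strongly-convex-strongly-concave (SCSC) game after $R$ communication rounds, when each sees only its own partial gradient. For coupling degree $\kappa$ and initial distance $D$, the minimax distance to the saddle point is exactly
$$\Big(\frac{\kappa}{1+\sqrt{1+\kappa^2}}\Big)^{R}D .$$
A new method, *Forecast Play*, attains this value for every $\kappa>0$ and every nonlinear coupling. Gradient noise costs it no additional rounds. The matching lower bound holds for all randomized protocols, with unlimited local computation and exponentially long messages. The rate was previously known only up to constants in the exponent, and only within the class of gradient-span methods. We show that for small $\kappa$ no method of that class attains it. For $N$-player games, we give a method with dimension-free local work whose round count is within a factor of three of optimal.

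## 1 Introduction

In many games the players compute cheaply but communicate rarely. Zindari et al. (2025) call these *games with intermittent strategy communication*. Their method, Decoupled SGDA, lets each player take local gradient steps against a frozen opponent.

Their main result, Theorem 4.1, is stated in terms of the coupling degree $\kappa$, which they denote $\kappa_c$. If $\kappa<1/4$, the squared distance to the saddle point contracts by $e^{-(1-4\kappa)}$ per round, up to a noise term; their proof gives the factor $4\kappa$. For larger $\kappa$, their round count grows with the squared condition number of the whole game. Luo, Rodomanov and Stich (2026) removed the dependence on the players' conditioning and obtained the optimal order among gradient-span methods.

Two questions remain.

- *What is the best contraction per round, as a function of $\kappa$?*
- *Can players gain by leaving the span of their gradients, and what limits them if they do?*

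**Contributions.**

- **An exactly optimal method.** Forecast Play contracts the squared distance by $\rho^2$ per round, where $\rho=\kappa/(1+\sqrt{1+\kappa^2})$. There is no restriction on $\kappa$, and the prefactor is one (Theorem 4.1).
- **A lower bound for arbitrary protocols.** No protocol with subexponential message length improves the rate or the prefactor (Theorem 4.2).
- **Convex-concave games.** On unconstrained games, the method lowers the round bound of Luo et al. from $2+4L_{uv}D_uD_v/\epsilon$ to $2+L_{uv}D_uD_v/\epsilon$ (Corollary 4.4).
- **A separation.** For small $\kappa$, gradient-span methods cannot contract the distance by a factor much below $\kappa$ per round, whereas $\rho\le\kappa/2$ (Theorem 4.5).
- **$N$-player games.** A second method uses local SGD, needs at most about three times the optimal number of rounds, and has statistical cost $\tilde O(\sigma^2/(\mu^2\epsilon))$ (Theorem B.1).

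The main text treats two players. Appendix B treats $N$ players.

### 1.1 Related Works

**Games with local steps.** The closest work is Luo et al. (2026). Their method DM-SP is deterministic and handles composite convex-concave problems. Restarting it gives $O((1+\kappa)\log(1/\epsilon))$ rounds on SCSC games, so that order is not new here. Their lower bound covers gradient-span methods. Yoon, Choudhury and Loizou (2025) analyze stochastic local steps, with rates that depend on the players' conditioning. The idea of predicting the opponent's move appears, without a guarantee, in the Ghost-SGDA heuristic of Zindari et al.

**Game optimization.** Correction by gradient differences goes back to Popov (1980); see also Malitsky and Tam (2020) and, for nonlinear coupling, Hamedani and Aybat (2021). The number $\rho$ is the classical rate for shifted skew-symmetric linear systems (Widlund, 1978). Peaceman–Rachford splitting, for which Briceño-Arias and Roldán (2026) give sharp rates, guided our design in the bilinear case. Podlipnova et al. (2027) determine the number of *gradient calls* for SCSC games up to constants. They also use a nonlinear chain to separate general from bilinear coupling, though for a different resource.

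**Communication lower bounds.** The usual quadratic chains (Zhang, Hong and Zhang, 2022) cannot handle arbitrary messages, since a player could send its whole function. For distributed minimization, Arjevani and Shamir (2015) asked for multi-round lower bounds free of structural assumptions. We obtain one for games by encoding pointer chasing (Nisan and Wigderson, 1993) in convex functions. Assadi, Karpov and Zhang (2019) use related arguments for linear programming.

## 2 Setting and preliminaries

We consider
$$\min_{u\in\mathbb R^{d_u}}\max_{v\in\mathbb R^{d_v}} f(u,v).$$
Write $x=(u,v)$, $d=d_u+d_v$ and $F=(\nabla_uf,-\nabla_vf)$. The saddle point is $x^\star$, the common starting point is $x_0$, and $D=\|x_0-x^\star\|$.

**Notation.** We write $G(a|b)$ for the gradient of a player who plays $a$ against $b$:
$$G(u|v)=\nabla_uf(u,v),\qquad G(v|u)=-\nabla_vf(u,v).$$
For strategies $a,b$ of different players, $(a,b)$ is the joint point, with its blocks in the proper order. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

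**Assumption 2.1.** The function $f$ is $1$-strongly convex in $u$ and $1$-strongly concave in $v$, so $F$ is $1$-strongly monotone. Moreover, $F$ is $L$-Lipschitz.

**Assumption 2.2.** For some $\kappa>0$ and both players, $\|G(a|b)-G(a|b')\|\le\kappa\|b-b'\|$.

**Assumption 2.3.** A player can query its own gradient at any joint point. Each query returns a fresh unbiased estimate with variance at most $\sigma^2$. Neither player has an oracle for the other's gradient.

These are the assumptions of Zindari et al. after normalization. A blockwise change of variables makes their weighted norm Euclidean, and dividing $f$ by their $\bar\mu$ gives $\kappa=L_c/\bar\mu=\kappa_c$. For moduli $\mu_u,\mu_v$ and cross-Lipschitz constant $L_{uv}$, the best weights give $\kappa=L_{uv}/\sqrt{\mu_u\mu_v}$.

**Protocols.** In each round, both players compute locally and then may send one message each. After round $R$, a player designated in advance computes once more and outputs an estimate $\hat x$ of the whole saddle point. Zindari et al. and Luo et al. require both players to know the output. That convention adds one round to our upper bounds and leaves our lower bound in Theorem 4.2 valid.

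## 3 Forecast Play for two-player games

**Method.** Define
$$s=\sqrt{1+\kappa^2},\qquad h=\frac1{1+s},\qquad \boxed{\rho=\rho(\kappa)=h\kappa},\qquad \theta=\rho^2,\qquad \lambda=\frac h\theta .$$
These parameters satisfy
$$2h=1-\theta,\qquad 1+2\lambda=1/\theta,\qquad \lambda\kappa=1/\rho,\qquad \kappa\rho=s-1. \tag{1}$$

The players alternate. A message is a pair $(a,y)$, where $a$ is the sender's strategy and $y$ is its forecast of the reply. For a candidate reply $b$, the receiver forms its own forecast
$$Z(b)=a-h\,[\,G(a|b)-G(a|y)\,]. \tag{2}$$

> **Algorithm 1 (Forecast Play).** The first mover is chosen so that the designated player receives message $R$.
>
> 1. **Opening.** Write $x_0=(a_0,y)$, where $a_0$ is the first mover's block. This player solves $a-a_0+\lambda G(a|y)=0$ and sends $(a,y)$.
> 2. **Moves.** In rounds $2,\dots,R$, the player who has just received $(a,y)$ solves
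> $$T(b):=\theta(b-y)+hG(b|a)+\lambda G(b|Z(b))=0$$
> and sends $(b,Z(b))$.
> 3. **Readout.** The receiver of the last message $(a,y)$ solves $\theta(b-y)+hG(b|a)=0$ and outputs $\hat x=(b,Z(b))$.

**The steps are well defined.** The opening and the readout are proximal steps. Since $Z$ is $h\kappa$-Lipschitz, $T$ is strongly monotone with modulus
$$\theta+h+\lambda-\lambda h\kappa^2=\lambda-h=2/\kappa^2 . \tag{3}$$
It therefore has a unique zero.

**The steps are local.** Formula (2) involves the sender's gradient, but only through a difference that the receiver can compute. Define, using the receiver's gradient alone,
$$\phi(a')=\int_0^1\big\langle G(y+\tau(b-y)\,|\,a'),\,b-y\big\rangle\,d\tau .$$
This is the change in the receiver's loss when it moves from $y$ to $b$ against $a'$. Since the game is zero-sum, $\nabla\phi(a')=-[G(a'|b)-G(a'|y)]$. Hence
$$Z(b)=a+h\nabla\phi(a). \tag{4}$$
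The receiver obtains $\nabla\phi$ by finite differences. This is where the method leaves the gradient span.

**Intuition.** A player who responds to the opponent's previous strategy makes an error proportional to the opponent's step. The opponent's proximal term controls a different quantity, the distance from its proximal center. Converting one into the other loses a constant in the rate. Here the forecast $y$ is both the point that the sender responds to and the receiver's proximal center, so nothing is lost.

## 4 Convergence Guarantees

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for every $\kappa>0$ and $R\ge1$, Algorithm 1 satisfies*
$$\|\hat x-x^\star\|\le\rho^RD .$$
*Under Assumption 2.3, for every $\epsilon\in(0,1]$, it can be implemented with $\mathrm{poly}(d,L,\sigma,D,\kappa,1/\kappa,1/\epsilon)$ queries per round so that*
$$\big(\mathbb E\|\hat x-x^\star\|^2\big)^{1/2}\le\rho^RD+\epsilon .$$

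**Theorem 4.2.** *Fix $\kappa>0$, $R\ge1$ and $\delta\in(0,1)$. There are $c>0$ and $L<\infty$ such that the following holds for all sufficiently large $d_u=d_v$ and all $D>0$. Consider any randomized $R$-round protocol with messages of at most $e^{cd}$ bits, in which each player knows its entire partial gradient map. Then some game satisfying Assumptions 2.1 and 2.2, with bilinear coupling and $\|x_0-x^\star\|=D$, has*
$$\mathbb E\|\hat x-x^\star\|^2\ge(1-\delta)\,\rho^{2R}D^2 .$$

The messages of Algorithm 1 can be rounded to $\tilde O(d)$ bits (Remark A.5), so the two theorems apply to a common model. Since $\ln(1/\rho)=\operatorname{arsinh}(1/\kappa)$, they give the following.

**Corollary 4.3.** *In the worst case over $d$ and $L$, with messages of polynomial length, the minimax mean squared error after $R$ rounds is $\rho^{2R}D^2$. For $\epsilon\in(0,1)$, let*
$$R^\star=\frac{\ln(1/\epsilon)}{2\operatorname{arsinh}(1/\kappa)} .$$
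*Every $R>R^\star$ suffices to guarantee $\mathbb E\|\hat x-x^\star\|^2\le\epsilon D^2$, and no $R<R^\star$ does.*

**Table 1.** Rounds needed to reach squared distance $\epsilon D^2$ without noise.

| Method | Range | Rounds |
|---|---|---|
| Decoupled SGDA | $\kappa<1/4$ | $\ln(1/\epsilon)/(1-4\kappa)$ |
| Decoupled SGDA | all $\kappa$ | $O(L^2\ln(1/\epsilon))$ |
| DM-SP with restarts | all $\kappa$ | $O((1+\kappa)\ln(1/\epsilon))$ |
| **Forecast Play** | all $\kappa$ | $\lceil R^\star\rceil$ |
| **Lower bound, all protocols** | all $\kappa$ | $\lceil R^\star\rceil$ |

**Weakly and strongly coupled games.** For $\kappa<1/4$, the contraction factor $4\kappa$ of Decoupled SGDA becomes $\rho^2\le\kappa^2/4$. At $\kappa=1/4$, where the weakly coupled bound gives no contraction, we have $\rho^2<1/65$. For large $\kappa$, $R^\star\sim\frac\kappa2\ln(1/\epsilon)$.

Other parameter values allow a direct comparison with Theorem 1 of Luo et al. Their bound is $2+4L_{uv}D_uD_v/\epsilon$ rounds, and it also covers composite terms.

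**Corollary 4.4.** *Let $f$ be convex-concave, with Lipschitz gradient and cross-Lipschitz constant $L_{uv}>0$. A variant of Algorithm 1 finds $(\bar u,\bar v)$ such that*
$$f(\bar u,v)-f(u,\bar v)\le\epsilon\quad\text{whenever }\|u-u_0\|\le D_u,\ \|v-v_0\|\le D_v .$$
*It uses at most $2+L_{uv}D_uD_v/\epsilon$ rounds, including the round that announces the output.*

**Gradient-span methods.** Let $x_0=0$, and let $U$ and $V$ be the spans of the exact partial gradients evaluated so far by the two players. A method is *gradient-span* if two conditions hold. First, each query has its own block in the player's current span, and its other block in the opponent's span as of the last exchange. Second, the output lies in $U\times V$. Decoupled GDA, extragradient, and DM-SP with gradient-based local solvers are examples.

**Theorem 4.5.** *For every $\delta\in(0,1)$ there is $\kappa_0>0$ with the following property. For all $\kappa\in(0,\kappa_0]$ and $R\ge1$, there is a game satisfying Assumptions 2.1 and 2.2 on which every $R$-round gradient-span method has*
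$$\|\hat x-x^\star\|\ge\tfrac12\big((1-\delta)\kappa\big)^{R+1}D .$$

Forecast Play has error at most $(\kappa/2)^RD$ on the same game. For $\delta<1/2$, its advantage over the whole class grows exponentially in $R$.

**Remark 4.6 (Local work).** The local cost in Theorem 4.1 depends polynomially on the dimension. Theorem B.1 avoids this dependence with at most about three times as many rounds. Up to logarithms, it keeps the $\sigma^2/\epsilon$ statistical cost of Decoupled SGDA. In this comparison we omit the factor $\kappa$ in the weakly coupled noise term of Zindari et al. That factor arises from a geometric sum started at $1$ instead of $0$, and it cannot hold as $\kappa\to0$.

## 5 Conclusion

The minimax error of SCSC games after $R$ rounds is $\rho(\kappa)^RD$. For small $\kappa$, attaining it requires leaving the gradient span. Three problems remain open: the exact rate for general-sum games, the exact rate for gradient-span methods, and the exact rate under a fixed bound on $L$.

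## A Missing Proofs for Section 4

### A.1 Proof of Theorem 4.1 with exact steps, and of Corollary 4.4

The algorithm commutes with translations, so we may put the origin at any comparison point. For a message $(a,y)$ and a joint point $x$, define
$$V(a,y)=\|a\|^2+\|y\|^2+2\lambda\langle G(a|y),a\rangle,\qquad \Delta(x)=2h\langle F(x),x\rangle-(1-\theta)\|x\|^2 .$$

**Lemma A.1.** *Suppose only that Assumption 2.2 holds, $h^2\kappa^2\le\theta$ and $\lambda=h/\theta$. Then for all $a,y,b$,*
$$\theta V(a,y)\ge\|b\|^2+\|Z(b)\|^2-2\langle\theta(b-y)+hG(b|a),\,b\rangle+\Delta(a,b).$$
*Moreover, the opening message satisfies $V(a,y)=\|x_0\|^2-\|a-a_0\|^2$.*

*Proof.* Put $z=Z(b)$. By (2), $hG(a|y)=hG(a|b)+z-a$. Also $2\langle z-a,a\rangle=\|z\|^2-\|a\|^2-\|z-a\|^2$. Therefore
$$\theta V(a,y)=\|z\|^2-(1-\theta)\|a\|^2+2h\langle G(a|b),a\rangle+\theta\|y\|^2-\|z-a\|^2 .$$
Assumption 2.2 gives $\|z-a\|^2\le\theta\|b-y\|^2$, so
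$$\theta\|y\|^2-\|z-a\|^2\ge\theta\|b\|^2-2\theta\langle b-y,b\rangle .$$
Substituting $\langle G(a|b),a\rangle=\langle F(a,b),(a,b)\rangle-\langle G(b|a),b\rangle$ proves the inequality. For the opening,
$$2\lambda\langle G(a|y),a\rangle=2\langle a_0-a,a\rangle=\|a_0\|^2-\|a\|^2-\|a-a_0\|^2.\qquad\square$$

*Proof of Theorem 4.1, exact steps.* Put the origin at $x^\star$. Strong monotonicity and $2h=1-\theta$ give $\Delta\ge0$. We apply Lemma A.1 to each kind of step.

- The opening has $V\le D^2$.
- A move has $\theta(b-y)+hG(b|a)=-\lambda G(b|Z(b))$, so $V(b,Z(b))\le\theta V(a,y)$.
- The readout has $\|\hat x\|^2\le\theta V(a,y)$.

There are $R-1$ moves, so $\|\hat x\|^2\le\theta^RD^2$. $\square$

*Proof of Corollary 4.4.* Rescale the blocks so that the squared joint norm is $\frac{D_v}{D_u}\|u\|^2+\frac{D_u}{D_v}\|v\|^2$. Then Assumption 2.2 holds with $\kappa=L_{uv}$. Every comparison point $w=(u,v)$ satisfies $\|x_0-w\|^2\le2D_uD_v$.

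Take $R=\lfloor\kappa D_uD_v/\epsilon\rfloor+1$, $\theta=1$ and $\lambda=h$, where $D_uD_v/(R\epsilon)<h<1/\kappa$. The map $T$ is now $(1-h^2\kappa^2)$-strongly monotone, so the steps are well defined.

Let $x_1,\dots,x_R$ be the joint points $(a,b)$ of the moves and the readout, and output their average. Summing Lemma A.1 with the origin at $w$ gives
$$2h\sum_{r=1}^R\langle F(x_r),x_r-w\rangle\le\|x_0-w\|^2 .$$
By convexity and concavity, $f(\bar u,v)-f(u,\bar v)\le D_uD_v/(hR)<\epsilon$. The inequality is strict, so by continuity sufficiently accurate local solutions also suffice. Announcing the output takes one more round. $\square$

### A.2 Proof of Theorem 4.1 with noisy gradients

Throughout, $x^\star=0$ and the parameters are those of Section 3.

**Lemma A.2.** *For all $a,y$, we have $V(a,y)\ge(\|a\|/\rho-\|y\|)^2$.*

*Proof.* Since $G(0|0)=0$, the assumptions give $\langle G(a|y),a\rangle\ge\|a\|^2-\kappa\|a\|\|y\|$. Now apply (1). $\square$

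An inexact move returns a pair $(b,z)$. Its *residual* is $\delta=\|r_1\|+\|r_2\|$, where
$$r_1=\theta(b-y)+hG(b|a)+\lambda G(b|z),\qquad r_2=z-Z(b).$$
For the readout, omit the term $\lambda G(b|z)$. For the opening, the residual is $\delta=\|r\|$, where $r=a-a_0+\lambda G(a|y)$.

**Lemma A.3.** *Let $S=\rho\sqrt{V(a,y)}$ and $S^+=\sqrt{V(b,z)}$.*

1. *A move satisfies $S^+\le S+2\delta/h$ and $\|(b,z)\|\le(S+S^+ +\delta)/h$.*
2. *The readout satisfies $\|(b,z)\|\le S+2\delta$.*
3. *The opening satisfies $\sqrt{V(a,y)}\le D+\delta$ and $\|(a,y)\|\le3D+\delta$.*

*Proof.* (1) Lemma A.1 at $b=0$ gives $\|Z(0)\|\le S$. Since $Z$ is $\rho$-Lipschitz, $\|z\|\le S+\rho\|b\|+\delta$. Lemma A.2 gives $\|b\|\le\rho(\|z\|+S^+)$. Combining these and using $1-\theta=2h$,
$$\max\{\|b\|,\|z\|\}\le\frac{S+S^+ +\delta}{2h}.$$
This proves the second bound. Next, $\|z\|^2-\|Z(b)\|^2\le2\|r_2\|\|z\|$, so Lemma A.1 gives
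$$(S^+)^2\le S^2+2\|r_1\|\|b\|+2\|r_2\|\|z\|\le S^2+\frac\delta h(S+S^+ +\delta).$$
If $S^+\le\delta$, the first bound is immediate. Otherwise $S+S^+ +\delta\le2(S+S^+)$, and we divide by $S+S^+$.

(2) The same computation gives $\|(b,z)\|^2\le S^2+2\delta\|(b,z)\|$.

(3) We have
$$V(a,y)=D^2-\|a-a_0\|^2+2\langle r,a-a_0\rangle+2\langle r,a_0\rangle\le(D+\delta)^2 .$$
Finally, $\|y\|\le D$, and $\|a\|\le\|y\|+\sqrt{V(a,y)}$ by Lemma A.2. $\square$

**Lemma A.4.** *Given $(a,y)$ and $\omega\in(0,1]$, the receiver can perform a move or the readout with*
$$\|\delta\|_{L^2}\le\omega\,(1+\|(a,y)\|),$$
*using $\mathrm{poly}(d,L,\sigma,\kappa,1/\kappa,1/\omega)$ queries. The same holds for the opening, with $x_0$ in place of $(a,y)$.*

*Proof.* We first estimate $Z(b)$ through (4). The gradient $\nabla\phi$ is $2L$-Lipschitz. Hence a forward difference of $\phi$, with step $\nu$ along a coordinate vector $e$, has bias at most $L\nu$.

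Draw $\tau$ uniformly from $[0,1]$, put $b_\tau=y+\tau(b-y)$, and let $\hat G$ denote an oracle answer. Then
$$\nu^{-1}\big\langle\hat G(b_\tau|a+\nu e)-\hat G(b_\tau|a),\,b-y\big\rangle$$
is unbiased for the forward difference. Its second moment is at most $(\kappa^2+2\sigma^2/\nu^2)\|b-y\|^2$. Averaging $n$ copies per coordinate, with $\nu=n^{-1/4}$, estimates $\nabla\phi(a)$ with mean squared error at most
$$d\,n^{-1/2}\big(L^2+(\kappa^2+2\sigma^2)\|b-y\|^2\big).$$
The other terms of $T$ are estimated by minibatches. So for any $\omega'>0$, both $Z(b)$ and $T(b)$ can be estimated with $L^2$ error at most $\omega'(1+\|b-y\|)$. The cost is polynomial in $1/\omega'$ and the problem parameters.

By (3), $T$ is $m$-strongly monotone with $m=2/\kappa^2$. It is $M$-Lipschitz with $M=2+(h+\lambda)L$. Let $b^\circ$ be its zero. Starting at $b_0=y$, iterate $b_{j+1}=b_j-(m/M^2)\hat T(b_j)$, where $\hat T$ is the estimate.

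An exact step contracts the distance to $b^\circ$ by $1-m^2/(2M^2)$. For $\omega'\le m/4$, the errors $E_j=\|b_j-b^\circ\|_{L^2}$ therefore satisfy
$$E_{j+1}\le\Big(1-\frac{m^2}{4M^2}\Big)E_j+\frac{m\omega'}{M^2}(1+E_0).$$
It follows that
$$E_j\le\big(e^{-jm^2/(4M^2)}+4\omega'/m\big)(1+E_0).$$
Since $Z(y)=a$, we have $E_0\le\|T(y)\|/m\le(h+\lambda)L\|(a,y)\|/m$.

Return $b=b_j$ and an estimate $z$ of $Z(b)$. The residual satisfies
$$\delta\le M\|b-b^\circ\|+(1+\lambda\kappa)\|z-Z(b)\| ,$$
so polynomially large $j$ and $1/\omega'$ suffice. The equations of the readout and the opening are Lipschitz and strongly monotone with modulus at least $1/2$, and the same iteration solves them. $\square$

*Proof of Theorem 4.1, noisy gradients.* Set $\bar\delta=\epsilon h^2/2$, and apply Lemma A.4 with $\omega=\bar\delta h/(2D+4)$. We show by induction that every residual has $L^2$ norm at most $\bar\delta$. This holds for the opening.

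Suppose it holds for the steps producing messages $1,\dots,r$, and let $(a,y)$ be message $r$. Lemma A.3 and $1-\rho\ge h$ give
$$\big\|\sqrt{V(a,y)}\big\|_{L^2}\le\rho^{r-1}D+\frac{2\bar\delta}{h}\sum_{j=0}^{r-1}\rho^j\le\rho^{r-1}D+\epsilon .$$
The corresponding bound holds for every earlier message. Lemma A.3 then gives $\|(a,y)\|_{L^2}\le(2D+3)/h$. Applied conditionally on $(a,y)$, Lemma A.4 bounds the next residual by $\omega(2D+4)/h=\bar\delta$. This completes the induction.

For the readout we conclude that
$$\|\hat x\|_{L^2}\le\rho^RD+\frac{2\bar\delta}h\sum_{j=0}^{R}\rho^j\le\rho^RD+\epsilon.\qquad\square$$

**Remark A.5 (Finite messages).** Suppose each step is solved exactly and its result is rounded to a grid. Residuals are Lipschitz in $(b,z)$, so an inverse-polynomial mesh keeps them below $\bar\delta$. The bounds above then hold deterministically, and all messages lie within $(2D+3)/h$ of $x^\star$. Logarithmically many bits per coordinate therefore suffice.

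### A.3 Proof of Theorem 4.2

By translation and scaling, it suffices to take $x_0=0$ and to treat one value of $D$. Put
$$t=\rho\,\frac{1-\eta}{1+\eta},$$
and choose $\eta\in(0,1/4)$ small and $J>R$ large so that
$$(1-2\sqrt\eta)\,(t^{2R}-t^{2J})\ge(1-\delta)\rho^{2R}. \tag{5}$$

For large $m$, let $n=\lfloor e^{m\eta^2/4}\rfloor$. Fix public unit vectors $e_1,\dots,e_n\in\mathbb R^m$ with $|\langle e_i,e_j\rangle|\le\eta$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

We construct games with $d_u=d_v=Jm$ and allow messages of $B\le\sqrt n$ bits. Other dimensions are reached by adding fewer than $J$ uncoupled quadratic coordinates per player. This covers messages of $e^{cd}$ bits for some $c=c(\eta,J)>0$.

**Pointers.** Let $i_1\in[n]$ and the maps $\pi_2,\dots,\pi_J:[n]\to[n]$ be independent and uniform. Put $i_k=\pi_k(i_{k-1})$. *Level* $1$ is $i_1$, and level $k\ge2$ is $\pi_k$. The input of the $u$-player consists of the odd levels, and that of the $v$-player of the even levels.

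We may assume that the designated player does not hold level $R+1$. Otherwise, exchange the roles of the players and negate $f$.

**The game.** The variables are $p_k,q_k\in\mathbb R^m$ for $1\le k\le J$. Group them into blocks
$$w_1=p_1,\qquad w_k=(q_{k-1},p_k)\quad(2\le k\le J),\qquad w_{J+1}=q_J .$$
The odd blocks form $u$ and the even blocks form $v$. For $2\le k\le J$, let $C_k$ be the convex hull of the points
$$c_{k,i}=t^{k-1}\big((1-\eta)\rho\,e_i,\ (1+\eta)t\,e_{\pi_k(i)}\big),\qquad i\in[n].$$
Define the convex functions
$$\psi_1(p)=-st\langle e_{i_1},p\rangle,\qquad \psi_k(w)=\frac{s}{2\eta}\operatorname{dist}(w,C_k)^2,\qquad\psi_{J+1}(q)=\frac s2\|q\|^2,$$
and set
$$f=\sum_{k=1}^{J+1}(-1)^{k-1}\Big[\tfrac12\|w_k\|^2+\psi_k(w_k)\Big]+\kappa\sum_{k=1}^J(-1)^{k-1}\langle p_k,q_k\rangle .$$
The coupling matrix is $\kappa$ times an orthogonal matrix. Assumptions 2.1 and 2.2 hold with $L=1+s/\eta+\kappa$. Each player's partial gradient map depends only on that player's input.

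**Lemma A.6.** *The saddle point is $p_k^\star=t^ke_{i_k}$, $q_k^\star=\rho\,t^ke_{i_k}$.*

*Proof.* Fix $2\le k\le J$ and put $g=(q_{k-1}^\star,-p_k^\star)$. Then $w_k^\star-c_{k,i_{k-1}}=\eta g$.

Let $\alpha=(1-\eta)\rho^2$ and $\beta=(1+\eta)t^2$. The choice of $t$ gives $\alpha-\beta=\eta(\alpha+\beta)$. We have
$$t^{2-2k}\langle g,c_{k,i}\rangle=\alpha\langle e_{i_{k-1}},e_i\rangle-\beta\langle e_{i_k},e_{\pi_k(i)}\rangle .$$
This equals $\alpha-\beta$ for $i=i_{k-1}$, and is at most $\eta(\alpha+\beta)$ for every other $i$. So $c_{k,i_{k-1}}$ is the projection of $w_k^\star$ onto $C_k$, and
$$\nabla\psi_k(w_k^\star)=s\,(q^\star_{k-1},-p^\star_k).$$
Also $\nabla\psi_1=-sp_1^\star$ and $\nabla\psi_{J+1}(q_J^\star)=sq_J^\star$.

For every $k$, the $p_k$-component of $F$ at this point is therefore $(1-s)p_k^\star+\kappa q_k^\star$. The $q_k$-component is $(1+s)q_k^\star-\kappa p_k^\star$. Both vanish, because $\kappa\rho=s-1$ and $(1+s)\rho=\kappa$. $\square$

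In particular, $D^2=(1+\theta)\sum_{k=1}^Jt^{2k}$ for all inputs. By averaging over the protocol's randomness, it suffices to bound the mean error of a deterministic protocol on random inputs. Extend the protocol to $J-1$ rounds with constant messages. Let $W_r$ consist of the messages of the first $r$ rounds together with $i_1,\dots,i_r$.

The next lemma is the argument of Nisan and Wigderson, in the form we need.

**Lemma A.7.** *For $0\le r<J$, the two inputs are independent given $W_r$. Let $\varepsilon_r$ be the expected total variation distance between the law of $i_{r+1}$ given $W_r$ and the uniform law. Then*
$$\varepsilon_r\le\bar\varepsilon:=J\sqrt{J(2B+\ln n)/n}.$$

*Proof.* For $r=0$, the inputs are independent and $\varepsilon_0=0$. For $r\ge1$, let $P$ hold level $r$ and let $Q$ be the other player. Given $W_{r-1}$, both $i_r$ and the next message of $P$ are functions of the input of $P$. The next message of $Q$ is a function of the input of $Q$. Conditioning on them preserves independence.

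Let $Y$ consist of $W_{r-1}$ and this message of $Q$. By the same independence, $\pi_{r+1}$ has the same law given $W_r$ as given $Y$. Likewise, $i_r$ has the same law given $Y$ as given $W_{r-1}$.

Let $\tau(Y,i)\in[0,1]$ be the distance from uniform of the law of $\pi_{r+1}(i)$ given $Y$. By the Pinsker and Jensen inequalities,
$$\varepsilon_r=\mathbb E\,\tau(Y,i_r)\le\varepsilon_{r-1}+\frac1n\sum_i\mathbb E\,\tau(Y,i)\le\varepsilon_{r-1}+\Big(\frac1{2n}\sum_iI(\pi_{r+1}(i);Y)\Big)^{1/2}.$$
The values $\pi_{r+1}(i)$ are independent, so the last sum is at most $H(Y)\le J(2B+\ln n)$. Summing over $r$ completes the proof. $\square$

*Proof of Theorem 4.2.* Let $X$ be the designated player's input, and let $\mathcal V=(X,W_R)$. The output is a function of $\mathcal V$. The mean $\bar e=\frac1n\sum_ie_i$ satisfies $\|\bar e\|^2\le\eta+1/n$. Fix $k$ with $R<k\le J$. There are two cases.

If the opponent holds level $k$, condition on $(X,W_{k-1})$, which determines $\mathcal V$. By conditional independence, $i_k$ has the same law as given $W_{k-1}$ alone. Lemma A.7 and Jensen's inequality give
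$$\mathbb E\big\|\mathbb E[e_{i_k}|\mathcal V]\big\|\le2\bar\varepsilon+\|\bar e\| .$$

If the designated player holds level $k$, then $k\ge R+2$. Condition on $(X,W_{k-2})$. Now $\pi_k$ is known and Lemma A.7 applies to $i_{k-1}$, so
$$\mathbb E\big\|\mathbb E[e_{i_k}|\mathcal V]\big\|\le2\bar\varepsilon+\mathbb E\Big\|\frac1n\sum_ie_{\pi_k(i)}\Big\|\le2\bar\varepsilon+\sqrt{\|\bar e\|^2+1/n}.$$

Since $B\le\sqrt n$, both bounds are at most $2\sqrt\eta$ for large $m$. Thus every $\mathcal V$-measurable estimate of $e_{i_k}$ has mean squared error at least
$$1-\mathbb E\big\|\mathbb E[e_{i_k}|\mathcal V]\big\|^2\ge1-2\sqrt\eta .$$
By Lemma A.6,
$$\mathbb E\|\hat x-x^\star\|^2\ge(1-2\sqrt\eta)(1+\theta)\sum_{k=R+1}^Jt^{2k}\ge(1-2\sqrt\eta)(t^{2R}-t^{2J})D^2 .$$
Inequality (5) finishes the proof. $\square$

### A.4 Proof of Theorem 4.5

We build a chain in which two adjacent links are never active at the same point. Let $\eta=\delta/5$ and $\chi(\xi)=\sin(\eta(\xi-1))/\eta$. Fix smooth functions $A,\Gamma:\mathbb R\to[0,1]$ such that:

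- $A=0$ on $(-\infty,0]$, $A=1$ on $[1-\eta,\infty)$, and $|A'|\le1+2\eta$;
- $\Gamma=0$ on $(-\infty,1-\eta]$ and $\Gamma=1$ on $[1,\infty)$.

Put $t=\kappa(1-2\eta)/(1+3\eta)\ge(1-\delta)\kappa$ and $J=R+2$. For $x\in\mathbb R^J$, the odd coordinates form $u$ and the even coordinates form $v$. Write $\xi_k=x_k/t^k$ for $k\ge1$, set $\xi_0=\xi_{-1}=1$, and define
$$f(x)=\frac1{1-2\eta}\sum_{k=1}^J(-1)^{k-1}t^{2k}\Big[\tfrac12\xi_k^2-\chi(\xi_k)A(\xi_{k-1})\Gamma(\xi_{k-2})\Big].$$

**The assumptions hold.** For $i,j\in\{k-2,k-1,k\}$, the $k$-th summand contributes $t^{2k-i-j}$ times a bounded function to the Hessian entry $(i,j)$. Sorting by powers of $t$,
$$(1-2\eta)\nabla^2f=H_0+tH_1+H_2 .$$
The three matrices are as follows.

- $H_0$ is diagonal, with $(-1)^{k-1}(H_0)_{kk}\ge1-\eta$, because $|\chi''|\le\eta$.
- $H_1$ is symmetric and supported on adjacent pairs, with $(H_1)_{k,k-1}=\pm\chi'(\xi_k)A'(\xi_{k-1})\Gamma(\xi_{k-2})$.
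- $H_2$ has at most five nonzero diagonals. For $t\le1$ it satisfies $\|H_2\|\le C_\eta t^2$, with $C_\eta$ independent of $J$.

A nonzero entry $(H_1)_{k,k-1}$ requires $\xi_{k-1}<1-\eta$. A nonzero entry $(H_1)_{k+1,k}$ requires $\xi_{k-1}>1-\eta$. So each row of $H_1$ has at most one nonzero entry, and $\|H_1\|\le1+2\eta$.

Take $\kappa_0=\min\{1/2,\eta/C_\eta\}$, so that $\|H_2\|\le\eta t$. The matrix $H_1$ only links different players, so $f$ is $1$-strongly convex in $u$ and $1$-strongly concave in $v$. The mixed Hessian block has norm at most $t(1+3\eta)/(1-2\eta)=\kappa$. The whole Hessian is bounded.

**The saddle point.** We have $\chi'(1)=A(1)=\Gamma(1)=1$ and $A'(1)=\Gamma'(1)=0$. The gradient therefore vanishes at $x_k^\star=t^k$. Hence $D\le2t$.

**Progress per round.** Since $A(0)=A'(0)=0$, a point supported on the first $k$ coordinates has a gradient supported on the first $k+1$.

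Suppose both spans are supported on the first $k$ coordinates at the start of a local phase. The owner of coordinate $k+1$ can reach that coordinate. It can go no further, because coordinate $k+2$ belongs to its opponent. The opponent reaches no new coordinate.

There are $R+1$ local phases, so $\hat x_{R+2}=0$. Thus $\|\hat x-x^\star\|\ge t^{R+2}\ge\frac12t^{R+1}D$. $\square$

## B Optimistic decoupled SGD for $N$-player games

### B.1 Setting and Preliminaries

Player $i$ minimizes $f_i$ over its block $x^i$. Following Zindari et al., define
$$F(x)=\big(\nabla_if_i(x)\big)_i,\qquad F_{\bar x}(x)=\big(\nabla_if_i(x^i,\bar x^{-i})\big)_i .$$
We assume that $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and that $\|F_{\bar x}(x)-F(x)\|\le L_c\|x-\bar x\|$ with $L_c>0$. One query by each player gives an unbiased estimate of $F_{\bar x}(x)$ with total variance at most $\sigma^2$.

In this appendix the parameters are
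$$\kappa=L_c/\mu,\qquad q=\rho(3\kappa),\qquad\theta=q^2,\qquad h=\frac{1-\theta}2,\qquad \ell=1+\lceil\log_2(L/\mu)\rceil .$$
They satisfy $h\kappa=q/3$ and $h\le1/(1+\kappa)$. In the method and the proofs, we rescale the losses so that $\mu=1$.

### B.2 Method

The method combines an optimistic correction with local minimization of a residual norm, as in Luo et al. It uses one exchange per iteration and accepts noisy gradients.

> **Algorithm 2.** Set $c_0=x_0$. For $r=1,\dots,R$:
>
> 1. Compute $x_r$ by running the procedure of Lemma B.2, started at $c_{r-1}$, on
> $$\varphi(x)=\frac\theta2\|x-c_{r-1}\|^2+h\sum_if_i(x^i,x_{r-1}^{-i}).$$
> 2. **Communicate** $x_r$.
> 3. Average $n$ estimates of $F(x_r)$ to obtain $g_r$, and set $c_r=\theta c_{r-1}+(1-\theta)x_r-hg_r$.

Steps 1 and 3 split over the players. Each player outputs its block of $c_R$.

### B.3 Convergence Guarantee

**Theorem B.1.** *Let $n\ge(L/\mu)\ln(60/q)$. Algorithm 2 uses $(2\ell+1)n$ queries per player per round, and*
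$$\mathbb E\|c_R-x^\star\|^2\le\rho(3\kappa)^{2R}D^2+\frac{180\,\ell^2\sigma^2}{\mu^2(1+\kappa)\,n}.$$

Mean squared error $\epsilon$ is therefore reached in
$$\Big\lceil\frac{\ln(2D^2/\epsilon)}{2\operatorname{arsinh}(1/(3\kappa))}\Big\rceil$$
rounds, with $\tilde O\big((1+\kappa)L/\mu+\sigma^2/(\mu^2\epsilon)\big)$ queries per player in total. By concavity, $\operatorname{arsinh}\frac1{3\kappa}\ge\frac13\operatorname{arsinh}\frac1\kappa$. The coefficient of $\ln(1/\epsilon)$ is thus at most three times that of the lower bound.

### B.4 Missing Proofs for Section B.3

The local solver is the recursive regularization of Allen-Zhu (2018) and Foster et al. (2019). We prove the version we use.

**Lemma B.2.** *Let $\varphi$ be $m$-strongly convex and $Lm$-smooth, with minimizer $w^\circ$. Suppose it has unbiased gradient estimates of variance at most $\varsigma^2$. Let $\eta\in(0,1]$, $n\ge L\ln(6/\eta)$ and $\ell=1+\lceil\log_2L\rceil$. Starting from $w_0$, a sequence of $2\ell n$ SGD steps produces $w$ with*
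$$\|\nabla\varphi(w)\|_{L^2}\le\eta m\|w_0-w^\circ\|+6\ell\varsigma/\sqrt n .$$

*Proof.* Put $m_j=2^jm$ and $\varphi_0=\varphi$. For $j=0,\dots,\ell-1$, run SGD on $\varphi_j$ from $w_j$. Use $n$ steps of size $1/(Lm_j)$, followed by steps of size $1/((L+i)m_j)$ for $i=1,\dots,n$. Call the result $w_{j+1}$, and set
$$\varphi_{j+1}=\varphi_j+\frac{m_j}2\|\cdot-w_{j+1}\|^2 .$$
Return $w=w_\ell$.

The function $\varphi_j$ is $m_j$-strongly convex, with smoothness constant $Lm+m_j-m\le Lm_j$. Let $w_j^\circ$ be its minimizer. A step of size $\gamma\le1/(Lm_j)$ takes the mean squared distance $e$ from $w_j^\circ$ to at most $(1-\gamma m_j)^2e+\gamma^2\varsigma^2$.

The first $n$ steps therefore end with
$$e_0\le \exp(-2n/L)\,\mathbb E\|w_j-w_j^\circ\|^2+\varsigma^2/(Lm_j^2).$$
The remaining steps satisfy $(L+i)^2e_i\le(L+i-1)^2e_{i-1}+\varsigma^2/m_j^2$. Hence
$$E_j:=m_j\|w_{j+1}-w_j^\circ\|_{L^2}\le\frac\eta6\,m_j\|w_j-w_j^\circ\|_{L^2}+\frac\varsigma{\sqrt n}.$$

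For $j\ge1$, comparing the values of $\varphi_j$ at $w_j^\circ$ and $w_{j-1}^\circ$ gives $\|w_j-w_j^\circ\|\le\|w_j-w_{j-1}^\circ\|$. So $m_j\|w_j-w_j^\circ\|_{L^2}\le2E_{j-1}$, and $E_j\le\frac12E_{j-1}+\varsigma/\sqrt n$. Summing,
$$\sum_jE_j\le\frac\eta3\,m\|w_0-w^\circ\|+\frac{2\ell\varsigma}{\sqrt n}.$$

Finally, $\nabla\varphi(w)=\nabla\varphi_{\ell-1}(w)-\sum_{j\le\ell-2}m_j(w-w_{j+1})$, and $\varphi_{\ell-1}$ is $2m_{\ell-1}$-smooth. Using $\sum_{j<i}m_j\le m_i$,
$$\|\nabla\varphi(w)\|_{L^2}\le2E_{\ell-1}+\sum_{i=1}^{\ell-1}m_i\|w_{i+1}-w_i\|_{L^2}\le2E_{\ell-1}+\sum_{i=1}^{\ell-1}(E_i+2E_{i-1})\le3\sum_jE_j.\qquad\square$$

*Proof of Theorem B.1.* Put the origin at $x^\star$. Define
$$A_r=\mathbb E\|x_r-c_{r-1}\|^2,\qquad B_r=\mathbb E\|c_r-x_r\|^2,\qquad C_r=\mathbb E\|c_r\|^2 .$$
The update of $c_r$ gives the identity
$$\|c_r\|^2-\|c_r-x_r\|^2=\theta\big(\|c_{r-1}\|^2-\|c_{r-1}-x_r\|^2\big)-2h\big(\langle g_r,x_r\rangle-\|x_r\|^2\big).$$
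By unbiasedness and strong monotonicity,
$$C_r-B_r\le\theta(C_{r-1}-A_r). \tag{6}$$

Let $\zeta_r=\theta(x_r-c_{r-1})+hF_{x_{r-1}}(x_r)$ be the local residual. Lemma B.2 applies conditionally on the past, with $m=\theta+h\le1$, $\varsigma=h\sigma$ and $\eta=q/10$. Strong convexity gives $m\|c_{r-1}-w^\circ\|\le\|c_{r-1}-x_r\|+\|\zeta_r\|$. Rearranging,
$$\|\zeta_r\|_{L^2}\le\frac q9\sqrt{A_r}+\frac{20\,\ell h\sigma}{3\sqrt n}.$$

Now decompose
$$c_r-x_r=-\zeta_r-h\big(F(x_r)-F_{x_{r-1}}(x_r)\big)-h\big(g_r-F(x_r)\big).$$
The middle term has second moment at most $\frac\theta9\,\mathbb E\|x_r-x_{r-1}\|^2\le\frac{2\theta}9(A_r+B_{r-1})$. The last term is conditionally centered. Therefore
$$2B_r\le4\,\mathbb E\|\zeta_r\|^2+\frac{8\theta}9(A_r+B_{r-1})+\frac{2h^2\sigma^2}n\le\theta(A_r+B_{r-1})+\frac{360\,\ell^2h^2\sigma^2}n .$$
Adding (6) gives
$$C_r+B_r\le\theta(C_{r-1}+B_{r-1})+\frac{360\,\ell^2h^2\sigma^2}n .$$
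Since $C_0+B_0=D^2$ and $1-\theta=2h$, we obtain $C_R\le\theta^RD^2+180\,\ell^2h\sigma^2/n$. The claim follows from $h\le1/(1+\kappa)$ after restoring $\mu$. $\square$
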